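# Minimax limits for simultaneous estimation with $U$-statistics on binary bipartite networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe one $m\times n$ binary network from a dissociated row-column exchangeable model. We ask how well the expectations of all $[0,1]$-valued kernels of size $p\times q$ can be estimated simultaneously. This amounts to estimating the frequencies of all $p\times q$ motifs in total variation. We show that $U$-statistics are minimax for this problem up to an absolute constant, for all $p\le m$ and $q\le n$. For $q\le p$, the minimax risk is of order $1\wedge(\sqrt{p2^q/m}+\sqrt{q2^p/n})$ when $p^3\le 2^{q+2}$, which covers all square kernels. When $q$ is fixed, it is of order $1\wedge(\sqrt{p/m}+\sqrt{p^{2^{q-2}}/n})$.

Thus, if $m$ and $n$ are of order $N$, uniformly consistent estimation of all $k\times k$ kernels is possible exactly when $k2^k=o(N)$. For fixed $q\ge2$, it is possible for $p\times q$ kernels exactly when $p=o(N^{4/2^q})$. The lower bounds come from latent block models in which one column carries a codeword and the other columns reveal the groups of the rows.

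**Keywords.** bipartite networks, $U$-statistics, motifs, row-column exchangeability, minimax lower bounds, total variation

## 1 Introduction

Motifs are seldom examined one at a time. An analyst typically counts all the motifs of a given size, then selects or combines some of them in the light of the data. This calls for error bounds that hold for all such choices at once. Larger motifs describe a network in more detail, so one would also like to know the size at which these bounds must fail.

**Binary networks and $U$-statistics.** Let $Y$ be an infinite binary matrix. We assume that it is row-column exchangeable (RCE): permuting its rows and its columns separately preserves its law. We also assume that it is dissociated: submatrices with no common row or column are independent. Only the leading $m\times n$ block is observed.

A kernel is a function $h$ on $\{0,1\}^{p\times q}$ that is invariant under row and column permutations. Its expectation $\theta^h$ is estimated by

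$$U^h=\binom mp^{-1}\binom nq^{-1}\sum_{|\mathbf i|=p,\ |\mathbf j|=q}h(Y_{\mathbf i,\mathbf j}).$$

Le Minh, Donnet, Massol and Robin [12] give an orthogonal decomposition of $U^h$. From it they derive a central limit theorem at rate $\sqrt{m+n}$ for a fixed non-degenerate kernel, and they apply it to motif counts. In their variance formula, a term involving $r$ rows and $c$ columns is damped by the factor $\binom pr\binom qc/\binom mr\binom nc$. Hence

$$\mathbb V[U^h]\le \max(p/m,\,q/n)\,\mathbb V[h]. \tag{1}$$

A single bounded kernel, chosen in advance, can therefore have any size with $p=o(m)$ and $q=o(n)$.

**Simultaneous estimation.** Let $\mathcal H$ be the set of $p\times q$ kernels with values in $[0,1]$. We study

$$R^U=\sup\ \mathbb E\sup_{h\in\mathcal H}|U^h-\theta^h|,\qquad R^*=\inf_{\tilde\theta}\ \sup\ \mathbb E\sup_{h\in\mathcal H}|\tilde\theta^h-\theta^h|.$$

The outer suprema run over all binary dissociated RCE models. The infimum runs over all families $(\tilde\theta^h)_{h\in\mathcal H}$ of estimators.

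Summing (1) over the motifs gives

$$R^U\le\tfrac12\sqrt{\max(p/m,q/n)\,\mathcal N_{p,q}}, \tag{2}$$

where $\mathcal N_{p,q}\ge 2^{pq}/(p!\,q!)$ is the number of $p\times q$ motifs up to isomorphism. For $m\asymp n\asymp N$ and $k\times k$ kernels, this bound is useful only up to $k\approx\sqrt{\log_2N}$.

**Earlier work.** The results of [12] have been extended to degenerate kernels [10] and made uniform over classes of models [11], with the kernel size held fixed. For unipartite graphs, [2] builds joint confidence sets for a fixed finite family of motifs, and [19] gives limit theorems for kernels whose order may grow. The counting lemmas of [13, Chapter 10] control all motifs on $k$ nodes at once, at the price of a factor $2^{O(k^2)}$.

Minimax rates are known for estimating a graphon in cut distance [9] and in squared loss [4]. Total variation bounds for finitely exchangeable arrays [17] compare a subsample with some infinitely exchangeable law, rather than with the law that generated the network. To our knowledge, the order of $R^*$ for growing kernels has not been determined before.

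**Contribution.** We prove three results.

1. For all $p\le m$ and $q\le n$, we have $R^U\le CR^*$ with an absolute constant $C$. No other method improves on the $U$-statistics of [12] by more than this factor.
2. Let $q\le p$. We find the order of $R^*$ when $p^3\le 2^{q+2}$, and when $q$ is fixed. The square threshold is $k2^k\asymp N$, so that $k$ can be nearly $\log_2 N$. For tall kernels with a fixed number $q\ge2$ of columns, each added column halves the exponent of the admissible number of rows.
3. For every shape, we find the logarithm of the required number of columns up to a constant factor. This factor tends to $1$ when $p\to\infty$ and $p/2^q$ tends to $0$ or $\infty$.

Our tools are classical: Assouad's method [1], random coding with expurgation [14], and Shtarkov's sum [15]. The link between coding and the approximation of an output distribution is the idea of channel resolvability [5]. The additional difficulty here is that the rows are unlabelled, so the submatrix itself has to reveal where each of its entries belongs in the codeword.

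**Outline.** Section 2 recasts the problem in total variation. Sections 3 and 4 give the upper and lower bounds, and Section 5 combines them. Section 6 draws the consequences for network analysis. The longer proofs are in the appendices.

## 2 Representation and motif census

**Latent variables.** By the Aldous–Hoover–Kallenberg theorem [8, Corollary 7.23], the law of $Y$ is described by a measurable function $w:[0,1]^2\to[0,1]$. Given i.i.d. uniform variables $(\xi_i)$ and $(\eta_j)$, the entries $Y_{ij}$ are independent Bernoulli variables with means $w(\xi_i,\eta_j)$.

For $y\in[0,1]^q$, define a law on $\{0,1\}^q$ by

$$Q_y(v)=\int_0^1\prod_{t=1}^q w(x,y_t)^{v_t}\big(1-w(x,y_t)\big)^{1-v_t}\,dx.$$

This is the law of one row, read on $q$ columns with latent values $y$. A $p\times q$ submatrix of $Y$ has law $P_w=\int Q_y^{\otimes p}\,dy$.

**The census.** Draw $p$ observed rows and $q$ observed columns uniformly, in order and without replacement. Let $\widehat P$ be the conditional law of the resulting submatrix, given the data. We call $\widehat P$ the motif census.

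Write $d(P,P')=\frac12\|P-P'\|_1$. Both $\widehat P$ and $P_w$ are invariant under row and column permutations, so symmetrizing a function changes neither of its integrals. Therefore

$$\sup_{h\in\mathcal H}|U^h-\theta^h_w|=d(\widehat P,P_w),\qquad \sup_{h\in\mathcal H}|\theta^h_w-\theta^h_{w'}|=d(P_w,P_{w'}). \tag{3}$$

For $y\in[0,1]^n$, let $\bar P_y$ be the average of $Q_{y_{\mathbf j}}^{\otimes p}$ over all $q$-tuples $\mathbf j$ of distinct indices. With $\eta=(\eta_1,\dots,\eta_n)$, we have $\bar P_\eta=\mathbb E[\widehat P\mid\eta]$. In the decomposition of [12], $\bar P_\eta-P_w$ gathers the terms that involve no row, and $\widehat P-\bar P_\eta$ gathers the others.

**Notation.** We write $[k]=\{1,\dots,k\}$ and $a\wedge b=\min(a,b)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We always assume $1\le p\le m$ and $1\le q\le n$. Set

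$$S(p,q)=\big(1+p\,2^{3-q}\big)^{2^{q-2}},\qquad \Lambda(p,q)=(p\log2)\wedge\log S(p,q).$$

## 3 Upper bound for $U$-statistics

**Theorem 3.1.** *For all $m,n,p,q$,*

$$R^U\le\sqrt{\frac{p2^q}{m}}+\sqrt{\frac{(q2^p)\wedge\big(q^3S(p,q)\big)}{n}}.$$

The two parts of the decomposition are controlled by the following lemmas, proved in Appendix A.

**Lemma 3.2.** *For every $w$, $\ \mathbb E\,d(\widehat P,\bar P_\eta)\le\sqrt{p2^q/m}$.*

**Lemma 3.3.** *For every $w$, $\ \mathbb E\,d(\bar P_\eta,P_w)\le\sqrt{q^3S(p,q)/n}$.*

*Proof of Theorem 3.1.* Since $\xi$ and $\eta$ are independent,

$$\bar P_\eta-P_w=\mathbb E\big[\widehat P-\mathbb E[\widehat P\mid\xi]\ \big|\ \eta\big].$$

Jensen's inequality and Lemma 3.2, applied to the transposed matrix, give $\mathbb E\,d(\bar P_\eta,P_w)\le\sqrt{q2^p/n}$. Combine this with the two lemmas, identity (3) and the triangle inequality. ∎

*Remark 1.* The exponent $2^{q-2}$ can be read as follows. The other $q-1$ columns sort the rows into $2^{q-1}$ classes. The remaining column has one connection probability per class, and for fixed $q$ each can be read with precision $p^{-1/2}$. This makes about $p^{2^{q-1}/2}$ distinguishable columns. The next section shows that an exchangeable model can use all of them, up to a factor depending on $q$.

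## 4 Lower bounds

### 4.1 Column codes

Fix $K\ge1$. A *profile* is a vector $g\in[0,1]^K$. Given row groups $x_1,\dots,x_p\in[K]$, a column with profile $g$ has independent Bernoulli entries with means $g(x_i)$.

Consider *background profiles* $b_1,\dots,b_L$ and *codewords* $g_1,\dots,g_M$, all of them profiles. Let $\Pi_0$ be the law of the $p\times q$ matrix obtained from i.i.d. uniform row groups and i.i.d. uniform background profiles. For $j\in[M]$, let $\Pi_j$ be the law obtained when one uniformly chosen column receives the profile $g_j$ instead.

**Definition 4.1.** These profiles form a *code of size $M$* if there is a map $D:\{0,1\}^{p\times q}\to\{0,\dots,M\}$ such that $\Pi_j(D=j)\ge3/4$ for all $0\le j\le M$. We write $M(p,q)$ for the largest size of a code, over all $K$ and $L$.

**Theorem 4.2.** *For all $m,n,p,q$,*

$$R^*\ge2^{-10}\Big(1\wedge\sqrt{q\,M(p,q)/n}\Big)\quad\text{and}\quad R^*\ge2^{-10}\Big(1\wedge\sqrt{p\,M(q,p)/m}\Big).$$

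*Proof.* By transposition, it suffices to prove the first bound. Fix a code of size $M=M(p,q)$.

For a probability vector $\nu$ on $\{0,\dots,M\}$, define a latent block model as follows. The row groups are uniform. Each column independently receives a label with law $\nu$. Label $0$ gives it a uniform background profile, and label $j\ge1$ gives it the profile $g_j$. Let $P_\nu$ be the law of a $p\times q$ submatrix.

*Step 1: separation.* Suppose that $\nu(0),\nu'(0)\ge1-1/(8q)$, and put $v=\nu-\nu'$. We claim that

$$d(P_\nu,P_{\nu'})\ge q\|v\|_1/8. \tag{4}$$

The law of the submatrix is a multilinear function $\Phi$ of the $q$ label distributions. Therefore

$$P_\nu-P_{\nu'}=\sum_{t=1}^q\Phi(\nu,\dots,\nu,v,\nu',\dots,\nu'),$$

with $v$ in position $t$. The product of the other $q-1$ factors gives mass at least $7/8$ to the all-zero labelling. Replacing each of these factors by the point mass at $0$ thus changes the summand by at most $\|v\|_1/4$ in $\ell_1$ norm.

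After these replacements, the sum equals $q\sum_jv_j\Pi_j$. The decoder gives

$$\Big\|\sum_jv_j\Pi_j\Big\|_1\ge\sum_{k}\Big|\sum_jv_j\Pi_j(D=k)\Big|\ge\sum_j|v_j|\big(2\Pi_j(D=j)-1\big)\ge\tfrac12\|v\|_1.$$

Hence $\|P_\nu-P_{\nu'}\|_1\ge q\|v\|_1/4$, which is (4).

*Step 2: Assouad's method.* Let $\delta=\frac12(1\wedge\sqrt{qM/n})$. For $\omega\in\{-1,1\}^M$, set

$$\nu_\omega(j)=\frac{1+\delta\omega_j}{16qM},\qquad j\in[M],$$

and put the remaining mass on $0$. By (4),

$$d(P_{\nu_\omega},P_{\nu_{\omega'}})\ge\frac{\delta}{64M}\,d_H(\omega,\omega'),$$

where $d_H$ is the Hamming distance.

If $d_H(\omega,\omega')=1$, then

$$\chi^2(\nu_\omega\,\|\,\nu_{\omega'})\le\Big(\frac{\delta}{8qM}\Big)^2\Big(32qM+\frac87\Big)\le\frac{\delta^2}{qM}.$$

Given the $n$ column labels, the law of the data does not depend on $\omega$. The two data distributions therefore have Kullback–Leibler divergence at most $n\delta^2/(qM)\le1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. Consequently, for uniform $\omega$, any estimator of a coordinate $\omega_j$ errs with probability at least $1/4$.

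Given an estimator $\tilde\theta$, let $\hat\omega$ index the model closest to it in the supremum norm over $\mathcal H$. By (3) and the triangle inequality, the loss of $\tilde\theta$ is at least $\delta\,d_H(\hat\omega,\omega)/(128M)$. Its average risk is therefore at least $\delta/512$. ∎

### 4.2 Size of the codes

The next proposition is proved in Appendix B.

**Proposition 4.3.** *There are absolute constants $c,C>0$ and an integer $A_0\ge 11$ such that the following hold for all $p,q\ge1$.*

*(a) $M(p,q)\ge1$, and $M(p,q)$ is nondecreasing in $p$.*

*(b) $M(p,q)\ge c\,2^{\,p-Cp^{3/2}2^{-q/2}}$.*

*(c) For all integers $0\le r\le q-1$ and $A\ge A_0$,*

$$M(p,q)\ge c\Big(\frac{p}{4000A^22^r}\Big)^{G/2},\qquad\text{where } G=2^r-\lfloor100e^{-A/2}2^r\rfloor\ge2^{r-1}.$$

### 4.3 A bound by resampling

Our last lower bound compares $R^*$ directly with the column part of the census. It is proved in Appendix C.

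**Lemma 4.4.** *If $n\ge2$, then for every $w$,*

$$\mathbb E\,d(\bar P_\eta,P_w)\le16R^*+q^2/n.$$

## 5 Minimax rates

**Theorem 5.1.** *There is an absolute constant $C$ such that $R^*\le R^U\le CR^*$ for all $p\le m$ and $q\le n$.*

*Proof.* By transposition, assume $q\le p$. Since $q^3\le2^{q+2}$ for every $q\ge1$, Proposition 4.3(a,b) gives $M(q,p)\ge c2^q$ and $M(p,q)\ge M(q,q)\ge c2^q$. Theorem 4.2 then yields

$$R^*\ge c\Big(1\wedge\sqrt{p2^q/m}\Big),\qquad R^*\ge c\Big(1\wedge\sqrt{q2^q/n}\Big). \tag{5}$$

If $q^2\ge n$, the second bound gives $R^*\ge c$, and we conclude with $R^U\le1$. Otherwise $n\ge2$ and $q^2/n\le1\wedge\sqrt{q2^q/n}$. Lemmas 3.2 and 4.4 give

$$R^U\le\Big(1\wedge\sqrt{p2^q/m}\Big)+16R^*+q^2/n,$$

which is at most $CR^*$ by (5). ∎

**Theorem 5.2.** *Let $q\le p$.*

*(i) If $p^3\le2^{q+2}$, and in particular if $p=q$, then, up to absolute constants,*

$$R^*\asymp 1\wedge\Big(\sqrt{\frac{p2^q}{m}}+\sqrt{\frac{q2^p}{n}}\Big).$$

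*(ii) Up to constants that depend only on $q$,*

$$R^*\asymp1\wedge\Big(\sqrt{\frac pm}+\sqrt{\frac{p^{2^{q-2}}}{n}}\Big).$$

*Proof.* The upper bounds follow from Theorem 3.1. The lower bounds involving $m$ follow from (5). For those involving $n$, we apply Theorem 4.2.

In case (i), Proposition 4.3(b) gives $M(p,q)\ge c2^p$. In case (ii), take $r=q-1$ and $A=A_0q$ in Proposition 4.3(c). Then $100e^{-A/2}2^r<1$, so $G=2^{q-1}$. Hence $M(p,q)\ge c_q\,p^{2^{q-2}}$ for some $c_q>0$. ∎

The remaining shapes are described by $\Lambda=\Lambda(p,q)$.

**Theorem 5.3.** *There are absolute constants $c,\kappa>0$ such that, for all $q\le p$,*

$$c\left(1\wedge\Big(\sqrt{\frac{p2^q}{m}}+\sqrt{\frac{e^{\kappa\Lambda}}{n}}\Big)\right)\le R^*\le\sqrt{\frac{p2^q}{m}}+\sqrt{\frac{q^3e^{\Lambda}}{n}}.$$

*For every $\varepsilon\in(0,1)$, there is $a_\varepsilon$ such that $\kappa$ can be replaced by $1-\varepsilon$ whenever $p/2^q\notin[1/a_\varepsilon,a_\varepsilon]$.*

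*Proof.* The upper bound follows from Theorem 3.1. By (5) and Theorem 4.2, it remains to show that $M(p,q)\ge ce^{\kappa\Lambda}$.

Put $a=4000A_0^2$. If $p<a^2$, then $\Lambda$ is bounded and $M(p,q)\ge1$ suffices. Otherwise, let $r\le q-1$ be the largest integer such that $u:=p/2^r\ge a^2$. Since $u/a\ge\sqrt u$, Proposition 4.3(c) gives

$$\log\big(M(p,q)/c\big)\ge2^{r-3}\log u.$$

There are two cases.

- If $r=q-1$, then $\log S(p,q)=2^{r-1}\log(1+4u)\le2^r\log u$. The right-hand side is thus at least $\Lambda/8$.
- If $r<q-1$, then $2^r>p/(2a^2)$. The right-hand side is thus at least $p/(16a^2)\ge\Lambda/(16a^2)$.

We turn to the last assertion. If $p/2^q$ is small enough, Proposition 4.3(b) gives $M(p,q)\ge c2^{(1-\varepsilon)p}\ge ce^{(1-\varepsilon)\Lambda}$. If $p/2^q$ is large, take $r=q-1$ and choose $A\ge A_0$ with $100e^{-A/2}\le\varepsilon/2$. Then

$$\log\big(M(p,q)/c\big)\ge\Big(1-\frac\varepsilon2\Big)2^{q-2}\log\frac{p2^{1-q}}{4000A^2}.$$

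This is at least $(1-\varepsilon)\log S(p,q)$ once $p/2^q$ exceeds a constant depending on $\varepsilon$. ∎

## 6 Consequences for bipartite network analysis

We now let $m,n\to\infty$ and allow $q\le p$ to vary with them. We say that the census is *estimable* if $R^*\to0$. By Theorem 5.1, this is equivalent to $R^U\to0$.

**Corollary 6.1.**

*(a) If $p=q=k$, the census is estimable if and only if $k2^k=o(m\wedge n)$.*

*(b) If $q$ is fixed, it is estimable if and only if $p=o(m)$ and $p=o(n^{4/2^q})$.*

*(c) Suppose that $p/2^q$ tends to $0$ or $\infty$. The census is estimable if $p2^q=o(m)$ and $\limsup\Lambda/\log n<1$. It is not estimable if $p2^q\ne o(m)$ or $\limsup\Lambda/\log n>1$.*

*Proof.* Parts (a) and (b) follow from Theorem 5.2. Part (c) follows from Theorem 5.3, provided that the factor $q^3$ is negligible.

To check this, note that $q2^{3-q}\le4$ and that $\log(1+x)\ge0.4x$ on $[0,4]$. Hence $\Lambda(p,q)\ge\Lambda(q,q)=q\log2$. So $q=O(\log n)$ under the sufficient condition in (c). ∎

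The following table compares these conditions with the bound (2), in the regime $m\asymp n\asymp N$ of [12].

| Kernel size | Range covered by (2) | Necessary and sufficient condition |
|---|---|---|
| $p\times1$ | $p=o(N^{1/2})$ | $p=o(N)$ |
| $p\times2$ | $p=o(N^{1/4})$ | $p=o(N)$ |
| $p\times3$ | $p=o(N^{1/8})$ | $p=o(N^{1/2})$ |
| $p\times4$ | $p=o(N^{1/16})$ | $p=o(N^{1/4})$ |
| $k\times k$ | $k$ up to about $\sqrt{\log_2N}$ | $k2^k=o(N)$ |

**Kernels chosen from the data.** Within these ranges, a kernel in $\mathcal H$ may be selected after looking at the network, and its expected error is still at most $R^U$. For square kernels near the threshold, this holds although there are $2^{(1+o(1))(\log_2N)^2}$ motifs and only $O(N^2)$ observed entries.

**Network comparison.** For two networks $A$ and $B$, the statistic $d(\widehat P^A,\widehat P^B)$ estimates the largest difference between their expected kernel values. Its expected error is at most the sum of the two risks. Our lower bounds concern estimation, and they do not exclude that testing remains possible for larger kernels.

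*Remark 2.* The results are worst-case statements for binary networks. The block models used in Section 4.1 generally have a growing number of groups, and we have not optimized the constants. When $p\asymp2^q$, the $U$-statistics remain minimax up to a constant, but we do not identify the best value of $\kappa$.

## Appendix A. Proofs of the results of Section 3

### A.1 Proof of Lemma 3.2

We apply the chain rule to sampling without replacement, in the spirit of [16]. If $p>m/2$, the bound exceeds $1$, so assume $p\le m/2$.

Fix $\eta$ and a tuple $\mathbf j$ of distinct columns. The $m$ rows restricted to $\mathbf j$ are i.i.d. with law $Q=Q_{\eta_{\mathbf j}}$, on an alphabet of size $2^q$. Let $\widehat Q$ be the conditional law of an ordered sample of $p$ of these rows, drawn without replacement.

After $t$ draws, the next draw follows the empirical distribution of the $m-t$ remaining rows. Unconditionally on the data, these remaining rows are again i.i.d. with law $Q$. Their empirical distribution has expected $\chi^2$ divergence from $Q$ at most $(2^q-1)/(m-t)$. Since $\mathrm{KL}\le\chi^2$, the chain rule gives

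$$\mathbb E\,\mathrm{KL}(\widehat Q\,\|\,Q^{\otimes p})\le\sum_{t=0}^{p-1}\frac{2^q-1}{m-t}\le\frac{2p2^q}{m}.$$

By Pinsker's and Jensen's inequalities, $\mathbb E\,d(\widehat Q,Q^{\otimes p})\le\sqrt{p2^q/m}$. Averaging $\widehat Q$ and $Q^{\otimes p}$ over $\mathbf j$ gives $\widehat P$ and $\bar P_\eta$. The convexity of $d$ concludes the proof. ∎

### A.2 Proof of Lemma 3.3

*Step 1: varying one column.* Fix $t\in[q]$ and all the coordinates of $y\in[0,1]^q$ except $y_t=u$. Write $f_u=Q_y^{\otimes p}$. We claim that

$$\sum_z\sup_uf_u(z)\le S(p,q). \tag{6}$$

Let $z'$ be the matrix $z$ without column $t$. Its law $\pi$ does not depend on $u$. For $s\in\{0,1\}^{q-1}$, let $N_s$ be the number of rows of $z'$ equal to $s$. Let $a_s$ be the number of these rows that have a $1$ in column $t$. Then

$$f_u(z)=\pi(z')\prod_s\vartheta_s(u)^{a_s}\big(1-\vartheta_s(u)\big)^{N_s-a_s}$$

for some conditional probabilities $\vartheta_s(u)\in[0,1]$.

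We use the following consequence of the Krichevsky–Trofimov bound [18, Lemma 1]: for $k\ge1$,

$$\sum_{v\in\{0,1\}^k}\ \max_{\vartheta\in[0,1]}\vartheta^{|v|}(1-\vartheta)^{k-|v|}\le2\sqrt k.$$

This sum equals $1$ for $k=0$, so it is always at most $\sqrt{1+4k}$. Maximize each $\vartheta_s$ separately and sum over column $t$. For fixed $z'$, this gives at most

$$\pi(z')\prod_s(1+4N_s)^{1/2}\le\pi(z')\big(1+4p/2^{q-1}\big)^{2^{q-2}},$$

by the inequality between arithmetic and geometric means. Summing over $z'$ proves (6).

Now let $u_1,\dots,u_k$ be i.i.d. uniform, and put $\bar f=\int f_u\,du$. The variance of $f_{u_1}(z)$ is at most $\bar f(z)\sup_uf_u(z)$. By the Cauchy–Schwarz inequality and (6),

$$\mathbb E\,d\Big(\frac1k\sum_{i=1}^kf_{u_i},\ \bar f\Big)\le\frac1{2\sqrt k}\sum_z\sqrt{\bar f(z)\sup_uf_u(z)}\le\frac12\sqrt{\frac{S(p,q)}k}. \tag{7}$$

This refines the usual bound for empirical distributions on a finite set [6], with $S(p,q)$ in place of the cardinality.

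*Step 2: varying all columns.* We use an averaging device of the kind introduced in [7]. Put $k=\lfloor n/q\rfloor\ge n/(2q)$. For disjoint sets $B_1,\dots,B_q\subset[n]$ of size $k$, let $\mu_t$ be the empirical distribution of $(\eta_j)_{j\in B_t}$. Set

$$P^B=\int Q_y^{\otimes p}\,\mu_1(dy_1)\cdots\mu_q(dy_q).$$

The average of $P^B$ over all choices of the sets is $\bar P_\eta$.

Replace $\mu_1,\dots,\mu_q$ by the uniform distribution, one at a time. At step $t$, the measure $\mu_t$ is independent of the other factors. By convexity, the expected distance covered by this step is bounded by (7). Therefore

$$\mathbb E\,d(P^B,P_w)\le\frac q2\sqrt{\frac{2qS(p,q)}n}.$$

Averaging over the sets proves the lemma. ∎

## Appendix B. Proof of Proposition 4.3

For (a), take a background profile equal to $0$ and one codeword equal to $1$. Monotonicity holds because the decoder can ignore additional rows. Parts (b) and (c) use one construction, with two different acceptance rules.

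### B.1 The common construction

Fix integers $0\le r\le q-1$ and $K$ such that

$$p\wedge K\ge10^9(r+1)^8. \tag{8}$$

Put

$$L=50(r+1)^2,\qquad\Delta=\frac1{4(r+1)L},\qquad\lambda_l=\frac12-l\Delta\quad(0\le l\le L).$$

We draw the profiles at random, all coordinates being independent. For $l\in[L]$, the coordinates $b_l(x)$ are Bernoulli variables with mean $\lambda_l$. We also draw $2M$ codewords, whose coordinates follow a common law on $[0,1]$ with mean $1/2$. The decoder knows all the profiles. Until the end of this subsection, probabilities include the draw of the profiles.

**Identifying the columns.** Give *type* $l$ to a column with profile $b_l$, and type $0$ to the column carrying a codeword. The decoder assigns to each column the type $l$ for which $\lambda_l$ is closest to the mean of its entries.

In a column of type $l$, each entry has mean $\lambda_l$. Two entries have covariance at most $1/(4K)$, because they are independent unless their rows belong to the same group. The column mean thus has variance at most $(1/p+1/K)/4$.

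Background profiles take only the values $0$ and $1$, so columns of the same background type are identical. We therefore need to control only $L+1$ column means, however large $q$ is. By Chebyshev's inequality and (8), the probability of any wrong assignment is at most

$$(L+1)\,\frac{1/p+1/K}{\Delta^2}\le\frac{8\cdot10^6(r+1)^8}{p\wedge K}\le0.01.$$

**Signatures.** Let $l_1,\dots,l_r$ be the types of the first $r$ background columns. They are distinct with probability at least $1-\binom r2/L\ge0.99$. Define the *signature* of a group $x$ by

$$\sigma(x)=\big(b_{l_1}(x),\dots,b_{l_r}(x)\big).$$

Conditionally on distinct $l_1,\dots,l_r$, the signatures of the $K$ groups are i.i.d. Since $|\lambda_l-\frac12|\le1/(4(r+1))$, every $s\in\{0,1\}^r$ satisfies

$$2^{-r-1}\le\mathbb P\big(\sigma(x)=s\big)\le2^{1-r}. \tag{9}$$

When the types are correctly identified, the decoder knows the map $\sigma$. It also knows the signatures $\sigma(x_i)$ of the sampled rows, and the entries $(Z_i)_{i\le p}$ of the column of type $0$.

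**Decoding.** Suppose that we have a rule which accepts or rejects a codeword on the basis of this information. Suppose also that, for some $\gamma>0$ and conditionally on distinct $l_1,\dots,l_r$, the following hold.

1. The true codeword is accepted with probability at least $0.99$.
2. There is an event $E$ of probability at least $0.99$, not involving the other codewords, on which each of them is accepted with conditional probability at most $\gamma$.

We claim that

$$M(p,q)\ge1/(400\gamma). \tag{10}$$

Take $M=\lfloor1/(200\gamma)\rfloor$. If $M=0$, then (10) follows from (a). Otherwise, let the decoder return $j$ if it finds exactly one column of type $0$ and accepts only the codeword $g_j$. In all other cases it returns $0$.

Under the background law, its error probability is at most $0.01$. When a codeword is present, there are five possible causes of error:

- a column receives the wrong type;
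- the types $l_1,\dots,l_r$ are not distinct;
- the true codeword is rejected;
- the event $E$ fails;
- another codeword is accepted on $E$.

Each has probability at most $0.01$, the last one because $2M\gamma\le0.01$.

For given profiles, let $e_0$ be the error probability under $\Pi_0$, and let $\bar e$ be the average error probability under $\Pi_1,\dots,\Pi_{2M}$. We have shown that $\mathbb E[e_0+2\bar e]\le0.11$. Some choice of profiles thus has $e_0\le1/4$ and $\bar e\le1/8$.

For this choice, at least $M$ codewords have error probability at most $1/4$. Keep $M$ of them, and let the decoder return $0$ in place of any discarded index. This is a code of size $M\ge1/(400\gamma)$, which proves (10).

### B.2 Proof of (b)

Take

$$r=(q-1)\wedge\lceil3\log_2p\rceil,\qquad K=\big\lceil\sqrt{p2^r}\,\big\rceil,\qquad\beta=500\,p^{3/2}2^{-r/2}.$$

Then $\beta\le500+710\,p^{3/2}2^{-q/2}$, so it suffices to show that $M(p,q)\ge c2^{p-\beta}$.

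If $2^r<p$, then $\beta>p$ and (a) suffices. If $p<10^9(3\log_2p+2)^8$, then $p$ is bounded and (a) suffices again. In the remaining case $K\ge p$, and (8) holds.

Let the coordinates of the codewords be uniform on $\{0,1\}$. Call row $i$ *good* if no other group has the signature $\sigma(x_i)$ and no other sampled row belongs to the group $x_i$. The decoder can recognize the good rows and recover their groups. It accepts $g$ if $g(x_i)=Z_i$ for every good row. The true codeword is always accepted.

By (9), a given row fails to be good with probability at most

$$p/K+K2^{1-r}\le5\sqrt{p2^{-r}}.$$

Let $E$ be the event that at least $p-\beta$ rows are good. Markov's inequality gives $\mathbb P(E)\ge0.99$. Good rows belong to distinct groups, so on $E$ an independent codeword is accepted with probability at most $\gamma=2^{\beta-p}$. Apply (10). ∎

### B.3 Proof of (c)

Choose an integer $A_0$ such that $A_02^r\ge10^9(r+1)^8$ for all $r\ge0$. Since $A\ge A_0\ge11$, we have $G\ge2^{r-1}$. If $p<4000A^22^r$, the claim follows from (a). Otherwise take $K=A2^r$, so that (8) holds.

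Let the coordinates of the codewords be uniform on $[0,1]$. For $s\in\{0,1\}^r$, define

$$T_s=\frac1p\sum_{i=1}^pZ_i\,\mathbf 1\{\sigma(x_i)=s\},\qquad\tau_s(g)=\frac1K\sum_{x:\,\sigma(x)=s}g(x).$$

Accept $g$ if $\|T-\tau(g)\|_2^2\le100/p$.

Condition on the profiles and on $l_1,\dots,l_r$. If $g$ is the true codeword, then $pT_s$ is binomial with parameters $p$ and $\tau_s(g)$. Hence

$$\mathbb E\|T-\tau(g)\|_2^2\le\frac1p\sum_s\tau_s(g)\le\frac1p.$$

By Markov's inequality, $g$ is accepted with probability at least $0.99$.

By (9), the expected number of signatures that belong to no group is at most

$$2^r(1-2^{-r-1})^K\le2^re^{-A/2}.$$

Let $E$ be the event that at least $G$ signatures belong to some group. Markov's inequality gives $\mathbb P(E)\ge0.99$. On $E$, select $G$ such signatures.

For an independent codeword $g$, the corresponding coordinates $\tau_s(g)$ are independent. Each has density at most $K$, since it is a sum of independent terms, one of which is uniform on $[0,1/K]$. Acceptance forces these coordinates into a Euclidean ball of radius $10/\sqrt p$.

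A ball of radius $\varrho$ in $\mathbb R^G$ has volume at most $(2\pi e\varrho^2/G)^{G/2}$. The acceptance probability is therefore at most

$$\Big(\frac{200\pi eK^2}{pG}\Big)^{G/2}\le\Big(\frac{4000A^22^r}{p}\Big)^{G/2}=:\gamma.$$

Apply (10). ∎

## Appendix C. Proof of Lemma 4.4

We use a random finite population as a prior, as in the classical no-free-lunch arguments [3]. Fix $w$. For $y\in[0,1]^n$, define the model $w_y(x,v)=w(x,y_{\lceil nv\rceil})$ for $v\in(0,1]$. Its submatrix law is

$$F(y):=P_{w_y}=n^{-q}\sum_{\mathbf j\in[n]^q}Q_{y_{\mathbf j}}^{\otimes p}.$$

The function $F$ is symmetric. A uniform tuple $\mathbf j$ contains a repetition with probability at most $q^2/(2n)$, so

$$d\big(F(y),\bar P_y\big)\le q^2/(2n). \tag{11}$$

*Step 1: partial resampling.* Let $\eta$ be uniform on $[0,1]^n$. Let $\varphi(b)$ be the expected distance between $F(\eta)$ and the value of $F$ after $b$ given coordinates have been redrawn independently.

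For $b\ge1$, cover $[n]$ by $\lceil n/b\rceil$ sets of size $b$, and redraw these sets one after another. Each step covers an expected distance $\varphi(b)$, and the final vector is independent of $\eta$. Thus $\varphi(n)\le\lceil n/b\rceil\varphi(b)$, which gives

$$\varphi(b)\ge\frac b{2n}\,\varphi(n),\qquad0\le b\le n. \tag{12}$$

*Step 2: the unobserved coordinates.* Draw $\eta$, then draw the data from the model $w_\eta$. Each of the $n$ observed columns uses one uniformly chosen coordinate of $\eta$. Let $B$ be the set of unused coordinates. It is independent of $\eta$, and

$$\mathbb E|B|=n(1-1/n)^n\ge n/4.$$

Let $\eta'$ be obtained by redrawing the coordinates in $B$. The pairs $(\eta,\text{data})$ and $(\eta',\text{data})$ have the same law. Consider any estimator, with maximal risk $R$. By (3), the triangle inequality and (12),

$$2R\ge\mathbb E\,d\big(F(\eta),F(\eta')\big)=\mathbb E\,\varphi(|B|)\ge\varphi(n)/8.$$

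Taking the infimum over estimators gives $\varphi(n)\le16R^*$.

*Step 3: conclusion.* Let $\eta''$ be an independent copy of $\eta$. Since $\mathbb E\bar P_{\eta''}=P_w$, Jensen's inequality and (11) give

$$\mathbb E\,d(\bar P_\eta,P_w)\le\mathbb E\,d(\bar P_\eta,\bar P_{\eta''})\le\varphi(n)+q^2/n\le16R^*+q^2/n.\qquad∎$$
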